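\documentclass[12pt, a4paper]{article}

\usepackage{microtype}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{myclaim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTT}{\mathrm{OPT}^{(2)}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}

\allowdisplaybreaks

\title{Inequity Aversion Pricing with Private Values: Competitive Auctions and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

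\begin{document}
\maketitle

\begin{abstract}
We consider a seller of a digital good whose customers form a social network, with a bound on the price difference along each edge. The customers' values are private and no prior is available. We compare truthful auctions with the best feasible full-information pricing in which every buyer has a buying neighbor. (If isolated buyers are allowed, a logarithmic loss is unavoidable even on a star.) We prove that on every network some truthful auction earns a constant fraction of this benchmark, provided that the allowed differences are bounded by a constant. For differences up to $a$ the ratio is $O(\log(2+a))$, which is tight. This extends the existence of constant-competitive digital goods auctions from cliques to all graphs. The prices of that auction need not obey the edge constraints. If they must, no constant ratio is possible. For bounded differences the worst-case ratio then lies between $\Omega(\log\log r/\log\log\log r)$ and $O((\log\log r)^2)$, where $r$ is the smaller of the number of customers and the number of prices. Single-price auctions achieve only $\Theta(\log r)$. Our auctions are randomized, and we do not claim that they run in polynomial time.
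\end{abstract}

%==================================================
\section{Introduction}
%==================================================

A seller who can tell customers apart would like to charge them different prices. Customers talk to each other, however, and they resent getting a worse deal than their friends. This is a form of \emph{inequity aversion} \cite{FS99}. Alon, Mansour and Tennenholtz \cite{AMT13} modeled it by a social network in which every edge bounds the difference between the prices at its ends. The seller may also make no offer to a node, which lifts the constraints around it and is called a \emph{discontinuity}. Amanatidis, Fulla, Markakis and Sornat \cite{AFMS21} studied the case in which each customer buys whenever the price is at most her value. They proved that revenue maximization is APX-hard, and that discontinuities can raise the revenue by a logarithmic factor.

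This gain depends on information. To decide where to cut the network and what to charge on each piece, the seller reads the values of all customers. A seller who does not know these values has to ask for them, and must give the customers a reason to answer truthfully. How much of the revenue survives?

When the network is a clique and neighbors must pay equal prices, this is the classical question of competitive auctions. Goldberg, Hartline, Karlin, Saks and Wright \cite{GHKSW06} showed that a truthful auction can earn, on every input, a constant fraction of the revenue of the best single price with at least two buyers. On a general network the informed seller is much stronger. After seeing the values, he chooses among exponentially many ways of dividing the market. He can use segments of only two customers, and he can use all price scales at once. We show that, as long as he isolates no buyer, this freedom still gives him only a constant-factor advantage over a truthful auction.
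\medskip

\noindent {\bf Contribution:}
Let $\OPTT$ be the largest revenue of a feasible price vector in which every buyer has a buying neighbor. On a clique with zero allowed differences this is exactly the benchmark of \cite{GHKSW06}. Let $n$ be the number of nodes, let $\{1,\ldots,k\}$ be the set of prices, let $r=\min\{n,k\}$, and let $\amax$ be the largest difference allowed on an edge.

Our first main result is that every network admits a truthful auction with competitive ratio $O(\log(2+\amax))$ against $\OPTT$ (Theorem \ref{thm:main}). For bounded $\amax$, which includes the APX-hard instances of \cite{AFMS21}, the ratio is a constant independent of the graph, of $n$ and of $k$. The dependence on $\amax$ is tight (Proposition \ref{prop:alpha}). As a consequence, for i.i.d.\ values and bounded $\amax$, one posted price earns a constant fraction of the expected benchmark on every network (Corollary \ref{cor:iid}).

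As is usual for competitive auctions, this theorem constrains the benchmark and leaves the auction free. Our second main result concerns auctions whose own sale prices satisfy the edge constraints; we call them \emph{inequity-free}. We give an explicit truthful inequity-free auction with ratio $O(\log(2+\amax)+(\log\log r)^2)$ on every network (Theorem \ref{thm:free}). We also show that a ratio of $\Omega(\log\log r/\log\log\log r)$ is unavoidable for such auctions on some networks with $\amax=0$ (Theorem \ref{thm:lower}). To our knowledge, the best guarantee available from earlier work for bounded $\amax$, in either setting, is the $O(\log r)$ ratio of single-price auctions.

These results concern information and incentives. The first auction is a solution of an exponentially large linear program, the second uses exact optimization as a subroutine, and we have not optimized the constants, which are large.
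\medskip

\noindent {\bf Related Work:}
In \cite{AMT13,AFMS21}, and in the multi-unit model of Flammini, Mauro, Tonelli and Vinci \cite{FMTV20}, the customers' revenue functions or valuations are part of the input. The framework of competitive auctions and the use of random sampling come from \cite{GHKSW06}. Chen, Gravin and Lu \cite{CGL14} characterized the ratios attainable against any monotone benchmark by a system of inequalities. Our first theorem is proved by verifying their inequalities for a rounded version of $\OPTT$.

The closest results on benchmarks with several prices concern ordered bidders, where prices must be monotone along a known order. Leonardi and Roughgarden \cite{LR12} obtained a ratio of $O(\log^* n)$, later improved to a constant \cite{BKKLRX13}. Balcan, Blum, Hartline and Mansour \cite{BBHM08} treat general classes of pricing functions. Their guarantees apply when the benchmark exceeds the largest value times a measure of the complexity of the class, and for a network this measure can be linear in $n$. Goldberg and Hartline \cite{GH03} proved that truthful envy-free auctions cannot be constant-competitive. Such auctions must serve everyone who accepts the common price, whereas ours may use discontinuities. Competitive auctions with positive externalities are studied in \cite{GL13}.

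Several of our tools are borrowed. The encoding in Lemma \ref{lem:code} is in the spirit of the algorithm of Kleitman and Winston \cite{KW82}, and we combine it with a weighted union bound as in \cite{M99}. In Section \ref{sec:free} we bound selection bias by mutual information, as in \cite{RZ16}, and we resample the steps of a random process, as in decoupling \cite{PG99}.

%==================================================
\section{Definitions and Preliminaries}\label{sec:def}
%==================================================

The network is an undirected graph $G=(V,E)$ with $n\geqslant 2$ nodes, and the set of prices is $P=\{1,\ldots,k\}$ with $k\geqslant 2$. For $X\subseteq V$, we write $N(X)$ for the set of all nodes that have a neighbor in $X$; it may intersect $X$. We use $\log$ for the logarithm to base $2$ and $H_m$ for the $m$-th harmonic number.

Supply is unlimited. Node $v$ wants one copy of the good and has a private value $b_v\in P$. Each ordered pair of adjacent nodes has a public integer $\alpha(u,v)\geqslant 0$, and $\amax$ is the largest of these ($0$ if there are no edges). A price vector $\mathbf p\in(P\cup\{\bot\})^V$ is \emph{feasible} if $p_u-p_v\leqslant\alpha(u,v)$ for all adjacent $u,v$ with $p_u,p_v\neq\bot$. Node $v$ is a \emph{buyer} if $p_v\neq\bot$ and $p_v\leqslant b_v$, and the revenue is the sum of the buyers' prices. The largest revenue of a feasible vector is $\OPT(\mathbf b)$.

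\begin{definition}
$\OPTT(\mathbf b)$ is the largest revenue of a feasible price vector in which every buyer is adjacent to another buyer.
\end{definition}

An auction knows $G$, $\alpha$ and $k$, and receives a sealed bid from every node. A deterministic auction is \emph{truthful} if each node faces a threshold in $[0,\infty]$ that depends only on the other bids. She gets the good if her bid is above the threshold and does not get it if her bid is below. She pays the threshold if she gets the good, and nothing otherwise. A randomized auction is truthful if it is a distribution over deterministic truthful auctions. We therefore identify bids with values. If the values are independent random variables, then in any truthful auction
\begin{equation}\label{eq:monopoly}
\E[\text{payment of }v]\leqslant \max_{p\in P}\ p\cdot\Pr[b_v\geqslant p].
\end{equation}

An auction has \emph{competitive ratio} $\lambda$ if its expected revenue is at least $\OPTT(\mathbf b)/\lambda$ for every $\mathbf b\in P^V$. It is \emph{inequity-free} if the payments of adjacent buyers satisfy the edge constraints for all bids and all random choices. The nodes that do not get the good play the role of discontinuities.

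\begin{remark}
One cannot compete with $\OPT$ itself. On a star with $\alpha\equiv0$, a discontinuity at the center lets the informed seller charge every leaf her value. For independent values with $\Pr[b_v\geqslant p]=1/p$ for $p\in P$, he earns $(n-1)H_k$ in expectation, while a truthful auction earns at most $n$ by \eqref{eq:monopoly}.
\end{remark}

%==================================================
\section{Warmup: Single-price Auctions and Plans}\label{sec:warm}
%==================================================

We first record what can be earned when all buyers pay the same price. Such auctions are always inequity-free. Let $b_{(1)}\geqslant\dots\geqslant b_{(n)}$ be the sorted bids.

\begin{lemma}\label{lem:single}
There are truthful single-price auctions with expected revenue at least
\[
\text{\rm(a)}\ \ \frac{\sum_v\min\{b_v,m\}}{1+\log m}\ \text{ for any given }m\in P,
\qquad\text{\rm(b)}\ \ \frac{\sum_{t\geqslant2}b_{(t)}}{1+\log n}.
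\]
\end{lemma}
\begin{proof}
For (a), post a uniformly random power of two from $[1,m]$. The powers of two up to a positive integer $x$ sum to at least $x$. For (b), choose a uniformly random power of two $s<n$ and sell to the $s$ highest bidders at price $b_{(s+1)}$. The revenue $s\,b_{(s+1)}$ is at least the sum of the bids of ranks $s+1,\ldots,\min\{2s,n\}$.
\end{proof}

For bounded $\amax$ these auctions give a ratio of $O(\log r)$, and a single price cannot do better. To see the latter, take $k$ disjoint edges and give both ends of the $i$-th edge the value $\lfloor k/i\rfloor$. Then $\OPTT=\Theta(k\log k)$, while every single price earns at most $2k$.

Next we simplify the benchmark. Let $L=\lfloor\log k\rfloor$. The \emph{level} of node $v$ is $\ell_v=\lfloor\log b_v\rfloor$, and $T_j=\{v:\ell_v\geqslant j\}$ is the set of nodes that accept the price $2^j$.

\begin{definition}
A \emph{plan} is a sequence $W=(W_0,\ldots,W_L)$ of disjoint sets $W_j\subseteq T_j$ such that no edge joins two different sets and no $G[W_j]$ has an isolated node. Its revenue is $w(W)=\sum_j2^j|W_j|$. The largest revenue of a plan is $F(\ell)$.
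\end{definition}

Raising a level destroys no plan, so $F$ is non-decreasing in each coordinate.

\begin{lemma}\label{lem:round}
$\OPTT(\mathbf b)\leqslant16F(\ell)+\sum_v\min\{b_v,2\amax\}$.
\end{lemma}
\begin{proof}
Let $a=\amax$ and let $\mathbf p$ attain $\OPTT$. The last sum covers the buyers with $p_v\leqslant2a$. Let $X$ be the set of buyers with $p_v>a$, and put $h_v=\lfloor\log p_v\rfloor$ for $v\in X$. Adjacent $u,v\in X$ satisfy $p_u\leqslant p_v+a<2p_v$ and vice versa, so $|h_u-h_v|\leqslant1$.

Choose a residue $s$ modulo $4$ uniformly at random. For each $i\equiv s$ with $0\leqslant i\leqslant L$, put the nodes $v\in X$ with $|h_v-i|\leqslant1$ into $W_{\max\{i-1,0\}}$. No edge joins two of these sets, so deleting their isolated nodes leaves a plan. A buyer $v$ with $p_v>2a$ has a buying neighbor, and this neighbor lies in $X$. With probability $1/4$ we have $h_v\equiv s$. In that case $v$ and her neighbor are in the same set, and $v$ contributes at least $p_v/4$ to the plan.
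\end{proof}

By Lemma \ref{lem:single}(a) with $m=\min\{k,2\amax+1\}$, a single-price auction earns the last sum in Lemma \ref{lem:round} up to a factor $O(\log(2+\amax))$. It remains to compete with $F$, which does not depend on $\alpha$.

For $S\subseteq V$, let $W^S$ be a plan of largest revenue among those that use only nodes of $S$, with ties broken by a fixed order on sequences of sets. It depends only on $S$ and on the levels in $S$.

\begin{lemma}\label{lem:sample}
If $S$ contains each node independently with probability $\varepsilon$, then $\E[w(W^S)]\geqslant\varepsilon^2F(\ell)$.
\end{lemma}
\begin{proof}
Intersect an optimal plan with $S$ and delete the isolated nodes. A node survives whenever she and a fixed neighbor of hers in the plan are both sampled.
\end{proof}

Given a plan $W$, the \emph{blocking level} $d_v$ of a node $v\in V$ is the largest $j$ with $v\in N(W_j)$, or $-1$ if there is none. Nodes of $W_j$ have blocking level $j$. The \emph{blocking order} lists $V$ by non-increasing blocking level, with ties broken in a fixed way.

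%==================================================
\section{A Competitive Auction for Every Network}\label{sec:main}
%==================================================

In this section the prices charged by the auction are not required to satisfy the edge constraints.

\begin{theorem}\label{thm:main}
For every network, all edge constraints and every $k$, there is a truthful auction with competitive ratio $O(\log(2+\amax))$ against $\OPTT$. The hidden constant is absolute.
\end{theorem}

A natural attempt is to compute $W^S$ on a random sample $S$ and to offer every other node $v$ with $d_v\geqslant0$ the price $2^{d_v}$. This can fail completely. If $G$ is a matching, the plan consists of fully sampled edges and has no neighbors outside the sample. We show in Subsection \ref{sec:outside} that isolated edges, suitably counted, are the only obstacle. In Subsection \ref{sec:collect} we account for them using the blocking order.

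\subsection{What the Sample Plan Leaves Outside the Sample}\label{sec:outside}

An edge is \emph{isolated} if its two ends form a connected component. For $A\subseteq V$, define
\[
\nu(A)=\sum_{uv\in E(G[A])}2^{-|N(\{u,v\})\cap A|}.
\]
Since $N(\{u,v\})$ contains $u$ and $v$, this is the expected number of isolated edges in the graph induced by a uniformly random subset of $A$. Let $\omega_v(A)$ be the sum of the terms of the edges at $v$. If $v$ has $i$ neighbors in $A$, then $\omega_v(A)\leqslant i2^{-i-1}\leqslant1$. Also $\sum_{v\in A}\omega_v(A)=2\nu(A)$. Deleting nodes cannot decrease the terms of the remaining edges, so
\begin{equation}\label{eq:delete}
\nu(A\setminus S)\geqslant\nu(A)-\sum_{v\in A\cap S}\omega_v(A).
\end{equation}

The next lemma gives a short description of any set without isolated nodes. Its length depends only on the number of nodes that the set blocks and on the value of $\nu$ on the remaining nodes.

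\begin{lemma}\label{lem:code}
For every $A\subseteq V$ there is a probability distribution $\mu_A$ on the subsets of $A$ such that, whenever $X\subseteq A$ and $G[X]$ has no isolated node,
\[
\ln\frac1{\mu_A(X)}\leqslant3\Big(|A\cap N(X)|+\nu\big(A\setminus N(X)\big)\Big).
\]
\end{lemma}
\begin{proof}
Start with $Q=A$ and $Y=\emptyset$, and scan the edges of $G[A]$ in a fixed order. If both ends of the current edge $uv$ are in $Q$, toss a coin with success probability $\rho_{uv}=2^{-|N(\{u,v\})\cap Q|}\leqslant1/4$. On success, move $u$ and $v$ from $Q$ to $Y$. Then, as long as some node of $Q$ has a neighbor in $Y$, remove the first such node from $Q$ and add it to $Y$ with probability $1/2$. After that, continue the scan. Let $\mu_A$ be the distribution of the final set $Y$.

Consider the run in which a tossed edge succeeds exactly when both ends are in $X$, and a removed node is added exactly when it is in $X$. This run ends with $Y=X$. Indeed, a node $v\in X\setminus Y$ would have stayed in $Q$ throughout. Her neighbor $u\in X$ would then be outside $Y$, and so would also have stayed in $Q$. But then $uv$ would have succeeded.

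In this run exactly $m=|A\cap N(X)|$ nodes leave $Q$, so at most $m$ fair coins are tossed. When $uv$ succeeds, all of $N(\{u,v\})\cap Q$ leaves $Q$ before the next edge is scanned. Hence the product of $\rho_{uv}$ over the successful edges is at least $2^{-m}$.

A failed edge contributes $-\ln(1-\rho_{uv})\leqslant\frac43\rho_{uv}$. As $Q$ always contains $A\setminus N(X)$, the numbers $\rho_{uv}$ of the edges inside $A\setminus N(X)$ sum to at most $\nu(A\setminus N(X))$. Every other edge has an end $v\in A\cap N(X)$. While $v$ has exactly $i$ neighbors in $Q$, at most $i$ edges at $v$ are tossed, each with success probability at most $2^{-i-1}$. So the total at $v$ is at most $\sum_{i\geqslant1}i2^{-i-1}=1$. Altogether,
\[
\ln\frac1{\mu_A(X)}\leqslant2m\ln2+\frac43\Big(m+\nu\big(A\setminus N(X)\big)\Big),
\]
and $2\ln2+4/3<3$.
\end{proof}

For a plan with blocking levels $d$, put
\[
B_j=\{v\in T_j:d_v=j\},\qquad A_j=\{v\in T_j:d_v<j\}.
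\]
Using these sets for the plan $W^S$, define
\[
g(S,\ell)=\sum_{j=0}^L2^j\Big(|B_j\setminus S|+\nu(A_j\setminus S)\Big).
\]
The first terms add up to the revenue of the natural attempt above. The second terms count the isolated edges that it misses.

\begin{lemma}\label{lem:outside}
Fix $\ell$, and let $S$ contain each node independently with probability $\varepsilon=1/6000$. Then $\E[g(S,\ell)]\geqslant\varepsilon^2F(\ell)/8$.
\end{lemma}
\begin{proof}
Put $c_j=|B_j|+\nu(A_j)$ and $X_j=|B_j\cap S|+\sum_{v\in A_j\cap S}\omega_v(A_j)$. Fix $j$, and let $\sigma=(W_j,\ldots,W_L)$ range over the tails of all plans for $\ell$. A tail determines $A_i$, $B_i$ and $c_i$ for all $i\geqslant j$.

The set $A_i\cup B_i=T_i\setminus N(W_{i+1}\cup\dots\cup W_L)$ depends only on the sets above level $i$. It contains $W_i$, and its intersection with $N(W_i)$ is $B_i$. Therefore the weights $\mu(\sigma)=\prod_{i\geqslant j}\mu_{A_i\cup B_i}(W_i)$ sum to at most $1$, and Lemma \ref{lem:code} gives $\ln(1/\mu(\sigma))\leqslant3\sum_{i\geqslant j}c_i$.

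For a fixed $\sigma$, the variable $X_j$ is a linear combination of the independent indicators $\one[v\in S]$. The coefficients $a_v$ lie in $[0,1]$ and sum to at most $2c_j$. Hence
\[
\E[e^{8X_j}]\leqslant\exp\Big(\varepsilon\sum_v(e^{8a_v}-1)\Big)\leqslant\exp(2\varepsilon e^8c_j)\leqslant e^{c_j},
\]
and so $\E\big[\sum_\sigma\mu(\sigma)e^{8X_j-c_j}\big]\leqslant1$. Keep only the term in which $\sigma$ is the tail of $W^S$, and apply Jensen's inequality. With all quantities now referring to $W^S$, we get
\[
8\,\E[X_j]\leqslant\E[c_j]+3\sum_{i\geqslant j}\E[c_i].
\]
Multiply by $2^j$ and sum over $j$. Since $\sum_{j\leqslant i}2^j<2\cdot2^i$, the result is $8\sum_j2^j\E[X_j]\leqslant7\sum_j2^j\E[c_j]$. By \eqref{eq:delete} and $W^S_j\subseteq B_j$,
\[
\E[g(S,\ell)]\geqslant\sum_j2^j\,\E[c_j-X_j]\geqslant\frac18\sum_j2^j\,\E[c_j]\geqslant\frac18\,\E[w(W^S)].
\]
Lemma \ref{lem:sample} completes the proof.
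\end{proof}

\subsection{From the Sample Plan to an Auction}\label{sec:collect}

In this subsection the levels are random. They are independent, with $\Pr[\ell_v\geqslant j]=2^{-j}$ for $0\leqslant j\leqslant L$. For an upward closed set $\cU\subseteq\{0,\ldots,L\}^V$, let $\cU_v$ be the set of vectors that belong to $\cU$ after $\ell_v$ is raised to $L$. The set $\cU_v$ is upward closed, contains $\cU$, and does not depend on the coordinate $\ell_v$. We use the following result, stated for the grid of powers of two.

\begin{theorem}[Chen, Gravin and Lu {\cite[Theorem 3]{CGL14}}]\label{thm:cgl}
Let $f:\{0,\ldots,L\}^V\to\mathbb R_{\geqslant0}$ be non-decreasing in each coordinate. Suppose that
\[
\E[f(\ell)\one_{\cU}]\leqslant\lambda\sum_v\Pr[\cU_v]
\]
for every upward closed $\cU$. Then one can offer each node a random price from $\{2^0,\ldots,2^L\}$, with a distribution that depends only on the levels of the other nodes, so that the expected revenue is at least $f(\ell)/\lambda$ for every $\ell$.
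\end{theorem}

The function $g(S,\cdot)$ need not be monotone, so we cannot apply the theorem to it. It does satisfy the inequalities, however, and Lemma \ref{lem:outside} will transfer them to $F$.

\begin{lemma}\label{lem:upset}
For every fixed $S\subseteq V$ and every upward closed $\cU$, we have $\E[g(S,\ell)\one_{\cU}]\leqslant5\sum_v\Pr[\cU_v]$.
\end{lemma}
\begin{proof}
We prove the inequality conditionally on the levels in $S$. These fix $W^S$, the blocking levels and the blocking order. A node $v\notin S$ with $d_v\geqslant0$ contributes $2^{d_v}\one[\ell_v\geqslant d_v]$ to $\sum_j2^j|B_j\setminus S|$, and
\[
\E\big[2^{d_v}\one[\ell_v\geqslant d_v]\one_{\cU}\big]\leqslant2^{d_v}\Pr[\ell_v\geqslant d_v]\Pr[\cU_v]=\Pr[\cU_v].
\]
For $R\subseteq V\setminus S$, let $I_j$ be the number of isolated edges of $G[A_j\cap R]$. The average of $I_j$ over all such $R$ is $\nu(A_j\setminus S)$. It thus suffices to show, for each fixed $R$, that
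\begin{equation}\label{eq:iso}
\E\Big[\one_{\cU}\sum_j2^jI_j\Big]\leqslant4\sum_v\Pr[\cU_v].
\end{equation}

Let $N^+(v)$ be the set of neighbors of $v$ in $R$ that follow $v$ in the blocking order. Suppose that $vu$ is an isolated edge of $G[A_j\cap R]$ and that $v$ precedes $u$. Every node of $N^+(v)$ has blocking level at most $d_v<j$. Hence $u$ is the only node of $N^+(v)$ of level at least $j$.

On $\cU_u$, let $\tau_u$ be the least level of $u$ that puts the vector in $\cU$. It does not depend on $\ell_u$. We split the left side of \eqref{eq:iso} into two parts according to $\tau_u$, where $u$ is the later end of the edge.
\smallskip

\noindent\emph{Case (i): $\tau_u\geqslant j$.} Node $u$ lies in at most one isolated edge for each $j$. So the edges of this case with later end $u$ contribute at most $2\cdot2^{\tau_u}$. Since $\cU=\cU_u\cap\{\ell_u\geqslant\tau_u\}$, we have $\E[2^{\tau_u}\one_{\cU}]=\Pr[\cU_u]$. The total for this case is at most $2\sum_u\Pr[\cU_u]$.
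\smallskip

\noindent\emph{Case (ii): $\tau_u<j$.} Here $j\geqslant1$. Let $\cE_{v,u,j}$ be the event that $u$ is the only node of $N^+(v)$ of level at least $j$, and that the vector obtained by lowering $\ell_u$ to $j-1$ lies in $\cU_v$. An edge of this case requires both $\cE_{v,u,j}$ and $\ell_v\geqslant j$, and these two events are independent. So the edges with earlier end $v$ contribute at most $\sum_{u,j}\Pr[\cE_{v,u,j}]$ in expectation.

The event $\cE_{v,u,j}$ is the intersection of $\{\ell_u\geqslant j\}$ with an event that does not depend on $\ell_u$. Therefore
\[
\Pr[\cE_{v,u,j}]\leqslant2\Pr\big[\cE_{v,u,j}\cap\{\ell_u=j\}\big].
\]
For fixed $v$, the events on the right are pairwise disjoint, since each identifies the unique highest node of $N^+(v)$ and her level. They are contained in $\cU_v$, because $\cU_v$ is upward closed. The total for this case is at most $2\sum_v\Pr[\cU_v]$, and \eqref{eq:iso} follows.
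\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $S$ be the sample of Lemma \ref{lem:outside}, drawn independently of $\ell$. By Lemmas \ref{lem:outside} and \ref{lem:upset}, every upward closed $\cU$ satisfies
\[
\E[F(\ell)\one_{\cU}]\leqslant8\varepsilon^{-2}\,\E[g(S,\ell)\one_{\cU}]\leqslant40\varepsilon^{-2}\sum_v\Pr[\cU_v].
\]
Theorem \ref{thm:cgl} gives a truthful auction that earns at least $\varepsilon^2F(\ell)/40$ on every input. Run it with probability $1/2$. Otherwise run the auction of Lemma \ref{lem:single}(a) with $m=\min\{k,2\amax+1\}$. The ratio follows from Lemma \ref{lem:round}.
\end{proof}

Combining Theorem \ref{thm:main} with \eqref{eq:monopoly} gives a statement about pricing that does not mention auctions.

\begin{corollary}\label{cor:iid}
If the values are independent, then on every network
\[
\E\big[\OPTT(\mathbf b)\big]\leqslant O\big(\log(2+\amax)\big)\cdot\sum_v\max_{p\in P}\ p\Pr[b_v\geqslant p].
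\]
If they are also identically distributed, the sum on the right is the expected revenue of a single posted price.
\end{corollary}

Thus, with i.i.d.\ values and bounded $\amax$, discontinuities can gain more than a constant factor in expectation only by isolating individual buyers.

%==================================================
\section{An Inequity-Free Auction}\label{sec:free}
%==================================================

We now require the auction itself to respect the constraints.

\begin{theorem}\label{thm:free}
For every network, all edge constraints and every $k$, there is a truthful auction in which adjacent buyers always pay the same price, and whose competitive ratio against $\OPTT$ is $O\big(\log(2+\amax)+(\log\log r)^2\big)$, where $r=\min\{n,k\}$.
\end{theorem}

Let $q=\lceil\log(1+\log r)\rceil\geqslant1$ and $K=2^q$. Algorithm \ref{alg} gives each customer a list of at most $q+2$ plausible price levels. One is her blocking level. The others are read from the bids of her later neighbors in the blocking order, as suggested by the proof of Lemma \ref{lem:upset}. The algorithm then opens a random $\Theta(1/q)$ fraction of all levels. This step both selects a price from each list and thins out the conflicts between different prices.

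\begin{algorithm}[h]
\DontPrintSemicolon
Put each node in $S$ independently with probability $\varepsilon=e^{-20}$. Put each remaining node in $R$ or in $C$ by an independent fair coin\;
Compute $W^S$, its blocking levels $d$, and the blocking order\;
For $v\in C$, let $D_v$ be the sum of $2^{\ell_u}$ over the neighbors $u\in R$ that follow $v$, and let $J_v=\{j\in\{0,\ldots,L\}: j=d_v\text{ or }2^j\leqslant D_v\leqslant K2^j\}$\;
Open each level independently with probability $\theta=1/(4q+2)$\;
Make $v\in C$ a \emph{candidate} at price $2^j$ if $j$ is the only open level in $J_v$ and $\ell_v\geqslant j$\;
Among the sets of candidates in which adjacent nodes have equal prices, serve one of largest revenue, breaking ties by a fixed order on the subsets of $V$\;
\caption{An inequity-free sampling auction}\label{alg}
\end{algorithm}

Nodes of $S\cup R$ are never served. The bid of a node in $C$ affects no price, and it is used only to decide whether she is a candidate. Given the other bids and the coins, her threshold is therefore either her price $2^j$ or $\infty$. So the auction is truthful, and adjacent buyers pay equal prices by construction.

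Fix the bids, and let $\ALG$ be the expected revenue. Let $v^*$ be a highest bidder. For the analysis, we lower $\ell_{v^*}$ to the level of the second highest bid. A nonempty set of a plan has at least two nodes, so this changes neither $F$ nor $W^S$. It can change the numbers $D_v$ only when $v^*\in R$. With these levels, call $2^{\ell_v}$ the \emph{weight} of $v$. Let $M$ be the total weight and $y^*$ the weight of $v^*$. Note that $\sum_j2^j|T_j|\leqslant2M$.

\begin{lemma}\label{lem:alg}
$F(\ell)=O\big(q^2\ALG+qM/K+y^*\big)$.
\end{lemma}
\begin{proof}
Imagine an observer who knows $\ell$ but not $S$, and who learns the random plan $W=W^S$ by asking yes/no questions. The probabilities of the answers will give us a fractional solution on the nodes outside the sample.

The observer treats the levels $j=L,\ldots,0$ in turn. Let $Y$ be the set of nodes found so far to be in the plan. At the start of level $j$ he sets $Q=T_j\setminus N(Y)$. At any moment during this level, a node $v\in Q$ is called
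\begin{itemize}
\item \emph{suspect} if $v=v^*$ or $\Pr[v\in S\mid\text{the answers so far}]>1/4$;
\item \emph{attached} if $v\in N(Y)$;
\item \emph{heavy} if her neighbors outside $N(Y)$ have total weight above $K2^j$.
\end{itemize}
If some node of $Q$ is of one of these kinds, he asks whether the first such node is in $W_j$, and removes her from $Q$. Otherwise he takes the first edge of $G[Q]$ not yet asked at this level and asks whether both ends are in $W_j$; if so, he removes them from $Q$. After a yes, the node or nodes asked about join $Y$. The level ends when no question is available.

At the end of level $j$ we have $Y=W_j\cup\dots\cup W_L$. Indeed, by induction $Q$ initially contains $W_j$. A node $v\in W_j$ that was never found is still in $Q$ and is not attached. So her neighbor $u\in W_j$ was not found either and is still in $Q$. But then $uv$ was asked, and the answer was yes.

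For the $t$-th question, let $j_t$ be its level, let $y_t=2^{j_t}$, and let $U_t$ be the set of one or two nodes that it concerns. Let $\pi_t$ be the probability of a yes given the earlier answers. A question is \emph{bad} if it concerns a suspect node. It is \emph{good} if it concerns an edge, or an attached node that is not suspect. The remaining questions concern heavy nodes, and we call them \emph{heavy}. All of these data are determined by the earlier answers. Put
\[
\Gamma=\E\Big[\sum_{t\text{ good}}y_t\pi_t\Big].
\]

\begin{myclaim}\label{claim:value}
$\varepsilon^2F(\ell)\leqslant(2q+2)\Gamma+(2q+3)M/K+4y^*$.
\end{myclaim}
\begin{proof}[Proof of Claim \ref{claim:value}]
A yes to a heavy question adds weight more than $Ky_t$ to $N(Y)$. Hence $\E[\sum_{t\text{ heavy}}y_t\pi_t]\leqslant M/K$. Let $\beta=\E[\sum_{t\text{ bad}}y_t]$. Every node of the plan is found by some question, so Lemma \ref{lem:sample} gives
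\begin{equation}\label{eq:split}
\varepsilon^2F(\ell)\leqslant2\Gamma+M/K+\beta.
\end{equation}
We bound $\beta$ through the weighted entropy $\eta=\E[\sum_ty_th(\pi_t)]$, where $h$ is the binary entropy function. Entropy and information are measured in nats.

When the first edge is asked at level $j$, no node of $Q$ is attached or heavy, so each has at most $K$ neighbors in $Q$. Since $Q$ only shrinks, this level has at most $(1+K/2)|T_j|\leqslant K|T_j|$ questions. Thus $\sum_ty_t\leqslant2KM$. For any $\delta>0$ we have $h(\pi)\leqslant\pi\ln(e/\pi)\leqslant\pi\ln(1/\delta)+\delta$. Use this with $\delta=K^{-2}$ for the good and heavy questions, and use $h\leqslant1$ for the bad ones. We obtain
\begin{equation}\label{eq:eta}
\eta\leqslant\beta+2q(\Gamma+M/K)+2M/K.
\end{equation}

In the other direction, making a node suspect takes information. Let $Z_j$ be the sequence of answers up to the end of level $j$, and let $S_v=\one[v\in S]$. The variables $S_v$ are independent, so by the chain rule
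\[
\sum_vI(S_v;Z_j)\leqslant I(S;Z_j)\leqslant H(Z_j)=\E\Big[\sum_{t:\,j_t\geqslant j}h(\pi_t)\Big].
\]
Fix $v\neq v^*$. Cut $Z_j$ off just before the bad question about $v$ at level $j$, if there is one. The information that the shortened sequence gives about $S_v$ is at most $I(S_v;Z_j)$. It equals the expected relative entropy of the conditional law of $S_v$ with respect to its prior law. When the bad question occurs, the conditional probability of $v\in S$ exceeds $1/4$, so this relative entropy is at least $\frac14\ln(1/\varepsilon)-\ln2>4$. The bad question therefore occurs with probability at most $I(S_v;Z_j)/4$.

The questions about $v^*$ contribute at most $2y^*$ to $\beta$. Hence
\[
\beta\leqslant\frac14\sum_j2^jH(Z_j)+2y^*\leqslant\frac\eta2+2y^*.
\]
Together with \eqref{eq:eta}, this gives $\beta\leqslant2q\Gamma+(2q+2)M/K+4y^*$. Now substitute in \eqref{eq:split}.
\end{proof}

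The \emph{target} of a good question is the first node of $U_t$ in the blocking order of $W$. A good question is \emph{useful} if its target is in $C$, its other node (if any) is in $R$, and $v^*\notin R$. No node of a good question is suspect. So, given the earlier answers, $U_t$ avoids $S$ with probability at least $1/2$. Given such an $S$, at most three fair coins decide whether the question is useful. A good question is thus useful with conditional probability at least $1/16$.

\begin{myclaim}\label{claim:list}
If a useful question has level $j$ and target $v$, then $j\in J_v$.
\end{myclaim}
\begin{proof}[Proof of Claim \ref{claim:list}]
Since $v\in Q$, we have $d_v\leqslant j$, and we are done if $d_v=j$. This includes the case of an attached node. Otherwise the question concerns an edge $vu$, and $D_v\geqslant2^{\ell_u}\geqslant2^j$. Every node that follows $v$ has blocking level less than $j$, so it is outside $N(Y)$ when the question is asked. As $v$ is not heavy at that moment and $v^*\notin R$, we get $D_v\leqslant K2^j$.
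\end{proof}

Let $s_{v,j}$ be the sum of $\pi_t$ over the useful questions with level $j$ and target $v$. Let $\Lambda_{v,j}$ be the sum of $\pi_t$ over all questions with $j_t>j$ and $v\in N(U_t)$. Our fractional solution is
\[
x_{v,j}=\min\{s_{v,j},1\}\cdot\one[\Lambda_{v,j}\leqslant q].
\]

\begin{myclaim}\label{claim:frac}
$\E\big[\sum_{v,j}2^jx_{v,j}\big]\geqslant\Gamma/1024-2M/K$.
\end{myclaim}
\begin{proof}[Proof of Claim \ref{claim:frac}]
We know that $\E[\sum_{v,j}2^js_{v,j}]\geqslant\Gamma/16$. Let $\bar s_{v,j}\geqslant s_{v,j}$ be the sum of $\pi_t$ over all good questions of level $j$ with $v\in U_t$. At most one of these questions is answered yes. Hence, given any history of answers, the terms of this sum whose questions are still to be answered have expected total at most $1$. Expanding the square gives $\E[\bar s_{v,j}^{\,2}]\leqslant2\E[\bar s_{v,j}]$. Since $|U_t|\leqslant2$, it follows that $\E[\sum_{v,j}2^js_{v,j}^2]\leqslant4\Gamma$. For $s\geqslant0$ we have $32\min\{s,1\}\geqslant\min\{s,32\}\geqslant s-s^2/128$. Therefore
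\[
\E\Big[\sum_{v,j}2^j\min\{s_{v,j},1\}\Big]\geqslant\frac1{32}\Big(\frac\Gamma{16}-\frac{4\Gamma}{128}\Big)=\frac\Gamma{1024}.
\]

If $s_{v,j}>0$, then $v$ is in $Q$ at the start of level $j$. So $v\in T_j$, and every question counted in $\Lambda_{v,j}$ was answered no. Consider a process that starts at $1$ and, at each such question, is multiplied by $e^{\pi_t}$ on a no and by $0$ on a yes. It is a supermartingale, because $(1-\pi)e^\pi\leqslant1$. By Markov's inequality,
\[
\Pr[s_{v,j}>0\text{ and }\Lambda_{v,j}>q]\leqslant e^{-q}\leqslant1/K.
\]
The indicator in $x_{v,j}$ thus costs at most $\sum_j2^j|T_j|/K\leqslant2M/K$ in total.
\end{proof}

It remains to round $x$. Fix $S$, $R$ and $C$, which determine $x$. For the analysis only, \emph{mark} each pair $(v,j)$ with probability $x_{v,j}$, independently of the other pairs and of the open levels. \emph{Select} $v$ at price $2^j$ if the following hold:
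\begin{itemize}
\item the pair $(v,j)$ is marked and level $j$ is open;
\item no other level of $J_v$ is open;
\item there is no marked pair $(u,i)$ with $u$ adjacent to $v$, $i>j$, and $i$ open.
\end{itemize}
By Claim \ref{claim:list}, a node selected at price $2^j$ is a candidate at that price. By the third condition, adjacent selected nodes have equal prices. So Algorithm \ref{alg} earns at least the sum of the selected prices.

Suppose that $x_{v,j}>0$. Each useful question has one target, so the sum of $x_{u,i}$ over the neighbors $u$ of $v$ and the levels $i>j$ is at most $\Lambda_{v,j}\leqslant q$. Given the first condition, one of the other two fails with probability at most $\theta(q+1)+\theta q=1/2$. By Claim \ref{claim:frac},
\[
\ALG\geqslant\frac\theta2\,\E\Big[\sum_{v,j}2^jx_{v,j}\Big]\geqslant\frac1{8q+4}\Big(\frac\Gamma{1024}-\frac{2M}K\Big).
\]
Thus $\Gamma=O(q\,\ALG+M/K)$, and the lemma follows from Claim \ref{claim:value}.
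\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
By Lemmas \ref{lem:round} and \ref{lem:alg},
\[
\OPTT(\mathbf b)=O\Big(q^2\ALG+q\,\frac MK+y^*+\sum_v\min\{b_v,2\amax\}\Big).
\]
We run one of four auctions, each with probability $1/4$. The first is Algorithm \ref{alg}. The second is the auction of Lemma \ref{lem:single}(a) with $m=k$ if $k\leqslant n$, and that of Lemma \ref{lem:single}(b) otherwise. It earns at least $M/(2K)$, since $K\geqslant1+\log r$ and $M\leqslant2\sum_{t\geqslant2}b_{(t)}$. The third is the second-price auction for one copy, which earns $b_{(2)}\geqslant y^*$. The fourth is the auction of Lemma \ref{lem:single}(a) with $m=\min\{k,2\amax+1\}$. All four are truthful and charge adjacent buyers equal prices. The ratio is $O(q^2+\log(2+\amax))$, and $q\leqslant2+\log\log r$.
\end{proof}

%==================================================
\section{Lower Bounds}\label{sec:lower}
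%==================================================

We start with the dependence on $\amax$ in Theorems \ref{thm:main} and \ref{thm:free}.

\begin{proposition}\label{prop:alpha}
Let $G$ have no isolated node, and let $\alpha\equiv a$ with $a<k$. Then every truthful auction has competitive ratio at least $H_{a+1}$ against $\OPTT$.
\end{proposition}
\begin{proof}
Draw independent values from $\{1,\ldots,a+1\}$ with $\Pr[b_v\geqslant p]=1/p$. Charging every node her value is feasible, so $\E[\OPTT]=nH_{a+1}$. By \eqref{eq:monopoly}, a truthful auction earns at most $n$ in expectation.
\end{proof}

Next we show that the auction of Theorem \ref{thm:main} cannot always be made inequity-free. In the construction, some customers have known values. An unconstrained auction could earn a lot from them, but their mutual constraints prevent this. The informed seller uses them as partners for the other customers, whose values are unknown.

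\begin{theorem}\label{thm:lower}
For every sufficiently large power of two $k$, there is a network with $2k-1$ nodes and $\alpha\equiv0$ on which every truthful inequity-free auction has competitive ratio $\Omega(\log\log k/\log\log\log k)$ against $\OPTT$.
\end{theorem}
\begin{proof}
Take the nodes of a complete binary tree with $k=2^L$ leaves, and join every node to all of its ancestors. An internal node of height $j$ has value $2^j$. The leaves have independent values in $\{2^0,\ldots,2^L\}$ with $\Pr[b_v\geqslant2^j]=2^{-j}$. Let $m$ be the largest integer with $m+2(2m)^m\leqslant L$, so that $m=\Theta(\log L/\log\log L)$.

\begin{myclaim}\label{claim:auction}
A truthful inequity-free auction earns at most $3k$ in expectation.
\end{myclaim}
\begin{proof}[Proof of Claim \ref{claim:auction}]
By \eqref{eq:monopoly}, the leaves pay at most $k$ in expectation. Consider an internal buyer with no buying ancestor. Let her height be $j$ and her payment be $p$. All buyers in her subtree pay $p$. If $p>0$, the subtree has at most $\sum_{i:\,2^i\geqslant p}2^{j-i}\leqslant2^{j+1}/p$ internal nodes of value at least $p$. So its internal nodes pay at most $2^{j+1}$, which is twice its number of leaves. These subtrees are disjoint, so all internal nodes together pay at most $2k$.
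\end{proof}

\begin{myclaim}\label{claim:bench}
$\E[\OPTT]\geqslant mk/2$.
\end{myclaim}
\begin{proof}[Proof of Claim \ref{claim:bench}]
Call an internal node of height $j$ \emph{lucky} if at least $m$ leaves below it have value at least $2^j$. For each lucky node with no lucky ancestor, sell to this node and to $m$ such leaves at price $2^j$. Put discontinuities everywhere else. Different groups are not adjacent, and no buyer is isolated. The revenue is at least $m$ times the number of leaves that have a lucky ancestor.

Fix a leaf and a height $j$ with $m<j\leqslant L$. The ancestor of height $j$ has a child whose subtree avoids the fixed leaf. This subtree has $s=2^{j-1}\geqslant m$ leaves. Exactly $m$ of them have value at least $2^j$ with probability
\[
\binom sm(2s)^{-m}\Big(1-\frac1{2s}\Big)^{s-m}\geqslant\frac12(2m)^{-m}.
\]
The subtrees for different $j$ are disjoint, and there are at least $2(2m)^m$ of them. Hence the leaf has a lucky ancestor with probability at least $1-1/e>1/2$.
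\end{proof}

By the two claims, the competitive ratio is at least $m/6$.
\end{proof}

%==================================================
\section*{Concluding remarks}
%==================================================

When the allowed price differences are bounded and no buyer may be isolated, the informed seller is within a constant factor of a truthful auction on every network. If the auction must also be inequity-free, the worst-case loss is $(\log\log r)^{\Theta(1)}$. We have not determined the exponent, which lies between $1$ and $2$. Our analysis loses one factor of $\log\log r$ in Claim \ref{claim:value} and another in the rounding. An auction that revises its lower prices after seeing who accepts the higher ones might avoid the second loss. It would also be useful to have an explicit auction for Theorem \ref{thm:main} with a small constant, and to know on which networks our guarantees can be reached in polynomial time.

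\end{document}
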